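# The Price of Query-Level Stability in Learning to Rank a Finite Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much accuracy a ranking algorithm must give up to have query-level stability. We consider $m$ documents and $r$ training queries, each of which grades $k$ documents on a scale with at least three levels. The loss is the fraction of misordered pairs, and the benchmark is the best order of the documents. Put $\rho=rk/m$. We prove that the smallest worst-case expected excess risk of a randomized algorithm with stability coefficient $\tau$ is, within a factor $O(\log^3 m)$,

$$\min\Big\{1,\ \rho^{-1/2}+\min\big\{(\rho\tau)^{-2/3},\ \sqrt k/(\rho\tau)\big\}\Big\}.$$

When all queries share one list of at least $r^{2/5}$ documents, the best rate that query-level stability can certify is $r^{-2/5}$, up to powers of $\log r$. The minimax rate is $r^{-1/2}$. For a shared list, the upper bound extends to every bounded order-based loss on a fixed number of documents. The algorithms are not claimed to be computationally efficient.

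## 1. Introduction

In learning to rank for information retrieval (IR), data come in two layers. Queries are sampled independently, and each brings many *associates*, such as document pairs. Lan et al. (2008) proposed a notion of stability that spans both layers: deleting one training query should barely change the loss on any single associate. They showed that this *query-level stability* implies generalization, and they bounded it for Ranking SVM and IRSVM. They then asked whether the theory extends to other algorithms and approaches, and whether it can guide the design of new algorithms.

Behind these questions lies a more basic one: how accurately can a query-level stable algorithm rank? We answer it for the pairwise ranking error on a finite collection, with no restriction on the algorithm.

The answer is simplest when every query grades the same long list. Empirical risk minimization then has excess risk at most $r^{-1/2}$, whatever the length of the list. The standard way to stabilize it is to train on a random fraction $\tau$ of the queries. Balancing the resulting error against $\tau$ gives $r^{-1/3}$. We show that the best possible balance lies strictly between these rates, at $r^{-2/5}$.

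Our contributions are the following.

(1) We prove a lower bound for all stable algorithms. A rare type of query can slightly influence many documents, and these documents can jointly decide the position of another one. An accurate algorithm cannot avoid this amplification.

(2) We give an algorithm that matches the lower bound up to logarithmic factors. It stably chooses positions for a small sample of documents, and then places all documents by a convex program.

(3) We show that stability of the loss of a whole list is polynomially cheaper. That weaker notion certifies the minimax rate up to logarithmic factors.

(4) For a shared list, we extend the algorithm to order-based listwise losses on a fixed number of documents. We also show that the extra cost disappears for binary grades on a shared list, and for the hinge surrogate of IRSVM.

## 2. Previous Work

### 2.1. Generalization in Learning to Rank

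Chen et al. (2010) analyzed two-layer sampling with Rademacher averages. Tewari and Chaudhuri (2015) obtained bounds for Lipschitz surrogates that do not degrade with the list length. These works do not address the accuracy attainable under a stability constraint. Bounds for surrogates also do not settle the question for the ranking error, since common convex pairwise surrogates are inconsistent for it (Duchi et al., 2010).

### 2.2. Stability Theory

Uniform stability is due to Bousquet and Elisseeff (2002). Elisseeff et al. (2005) treated randomized algorithms. Feldman and Vondrák (2019) and Bousquet et al. (2020) sharpened the resulting generalization bounds. Chakraborty et al. (2026) studied minimax risks under stability constraints for mean estimation and regression, and we adopt the same viewpoint.

Three known methods apply to our problem. Up to logarithmic factors, their costs of stability are as follows.

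- Subsampling (Shalev-Shwartz et al., 2010) costs $(\rho\tau)^{-1/2}$.
- The stable learner of Dagan and Feldman (2020), run on one pair per query, costs $k/(\rho\tau)$.
- For $k=m$, Gaussian perturbation as in private rank aggregation (Alabi et al., 2022) costs about $\sqrt k/(r\tau)$.

To our knowledge, both the upper and the lower bound with exponent $2/3$ are new. Liang et al. (2025) study a different form of ranking stability, based on set-valued outputs.

### 2.3. Borrowed Techniques

Our lower bound uses the cancelling voters of McGarvey (1953), a coupling as in Chakraborty et al. (2026), and a correlation argument in the spirit of fingerprinting (Bun et al., 2014).

Our upper bound uses the dyadic factorization of orders (Hazan et al., 2012), a rescaled form of the log-determinant regularizer of Christiano (2014), and the passage from strong convexity to uniform convergence (Kakade et al., 2008). Its two-stage design is related to exhaustive sampling for dense optimization (Arora et al., 1999) and to the billboard method in privacy (Hsu et al., 2014).

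## 3. Probabilistic Formulation for Ranking

There are $m$ documents, which may be thought of as distinct feature vectors. A query $q$ consists of a list $A_q$ of $k\ge2$ distinct documents and a grade $y_a$ for each $a\in A_q$. Unless stated otherwise, the grades come from an ordered set with at least three elements.

A ranking $\pi$ gives the documents distinct positions $\pi(a)\in\{1,\dots,m\}$. Write $s_{ab}(\pi)=\operatorname{sign}(\pi(b)-\pi(a))$, which is $1$ when $a$ precedes $b$.

The associates of $q$ are the pairs in $A_q$. A pair has *associate-level loss* $1$ if the document of strictly lower grade comes first, and $0$ otherwise. The *query-level loss* $L(\pi;q)$ is the average over all $\binom k2$ pairs. Thus

$$L(\pi;q)=c(q)-\tfrac12\langle Y_q,s(\pi)\rangle,\qquad (Y_q)_{ab}=\frac{\operatorname{sign}(y_a-y_b)}{k(k-1)}\,\mathbf 1[a,b\in A_q],\tag{1}$$

where $c(q)$ does not depend on $\pi$. Note that $\|Y_q\|_F^2\le 1/(k(k-1))\le 2/k^2$.

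The training set $S$ consists of $r\ge2$ independent queries from an unknown distribution $P$. The expected and empirical query-level risks are

$$R(\pi)=\mathbb E_{q\sim P}L(\pi;q),\qquad \hat R(\pi)=\frac1r\sum_{q\in S}L(\pi;q).$$

The number $\rho=rk/m$ is the average number of training queries in which a document appears.

Algorithms may be randomized, and the loss of a random ranking means its expected loss. Randomization is needed, because a deterministic algorithm with coefficient below $1$ in the next definition is constant. The parameters of an algorithm may depend on $r$ and $\tau$, and are held fixed when a query is deleted.

**Definition 1.** *An algorithm is $\tau$-stable if deleting any query from any training set of size $r$ changes its loss on every possible associate by at most $\tau$. It is $\tau$-list-stable if such a deletion changes its query-level loss on every possible query by at most $\tau$.*

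The first notion is the query-level stability of Lan et al. (2008). It implies the second by averaging.

**Definition 2.** *Let $\mathcal E(r,\tau)$ be the infimum, over $\tau$-stable algorithms $\mathcal A$, of*

$$\sup_P\Big\{\mathbb E\,R(\mathcal A(S))-\min_\pi R(\pi)\Big\}.$$

*Define $\mathcal E_{\rm list}(r,\tau)$ in the same way for $\tau$-list-stable algorithms.*

Our algorithms use all grades in each training list. Our lower bounds also cover algorithms that see only sampled associates, since the sampling can be made part of the algorithm.

Throughout, $c$ and $C$ denote positive absolute constants, and $\mathrm{TV}$ is total variation distance.

## 4. Minimax Theory for Query-level Stability

### 4.1. The Main Theorem

The following theorem determines both constrained risks up to logarithmic factors. Put

$$\varphi(r,\tau)=\min\Big\{1,\ \rho^{-1/2}+\min\big\{(\rho\tau)^{-2/3},\ \sqrt k/(\rho\tau)\big\}\Big\},$$

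$$\varphi_{\rm list}(r,\tau)=\min\big\{1,\ \rho^{-1/2}+1/(\rho\tau)\big\}.$$

**Theorem 1.** *Suppose there are at least three grades. For all $2\le k\le m$, $r\ge2$ and $0<\tau\le1$,*

$$c\,\varphi\le\mathcal E\le C\log^3(2m)\,\varphi,\qquad c\,\varphi_{\rm list}\le\mathcal E_{\rm list}\le C\log^2(2m)\,\varphi_{\rm list}.$$

A stability analysis bounds the expected excess risk by the training suboptimality plus a term of order at least $\tau$. Such a bound is at least a constant times $\tau+\mathcal E(r,\tau)$. Balancing the terms in Theorem 1 therefore gives the best rate that stability can certify.

**Corollary 1.** *In the setting of Theorem 1, let $\rho\ge1$. Within a factor $O(\log^3(2m))$,*

$$\inf_\tau\{\tau+\mathcal E(r,\tau)\}\approx\min\{k^{1/4}\rho^{-1/2},\ \rho^{-2/5}\},\qquad \inf_\tau\{\tau+\mathcal E_{\rm list}(r,\tau)\}\approx\rho^{-1/2}.$$

### 4.2. The Lower Bounds

We first record how stability limits the response to a change of distribution.

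**Lemma 1.** *Suppose the training distribution changes from $P$ to $P'$. For a $\tau$-stable algorithm, each $\mathbb E\,s_{ab}$ changes by at most $4r\tau\,\mathrm{TV}(P,P')$. For a $\tau$-list-stable algorithm, the expected loss on each fixed query changes by at most $2r\tau\,\mathrm{TV}(P,P')$.*

*Proof.* Couple the two training sets so that they differ in $r\,\mathrm{TV}(P,P')$ places on average. A replacement is a deletion followed by an insertion, so it changes a loss by at most $2\tau$. Finally, $(1-s_{ab})/2$ is an associate-level loss. ∎

Both constructions below use $M=\lfloor m/k\rfloor$ disjoint lists, each drawn with probability $1/M$. Note that $r/M\le2\rho$.

**Lemma 2.** $\mathcal E\ge\mathcal E_{\rm list}\ge c\,\varphi_{\rm list}$.

*Proof.* Split each list into halves, as evenly as possible. Let $q^+$ grade the first half above the second, and let $q^-$ do the reverse. Then $L(\pi;q^+)+L(\pi;q^-)$ is a constant $c_0\in[1/2,1]$. The difference $\psi(\pi)=L(\pi;q^-)-L(\pi;q^+)$ has extreme values $\pm c_0$.

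Give each list an independent uniform sign $g$. Within the list, draw $q^\pm$ with probability $(1\pm g\delta)/2$, where $\delta\le1/2$. The excess risk is the average over lists of $\frac\delta2(c_0-g\psi)$.

Flipping one sign changes the query distribution by $\delta/M$ in total variation, and by at most $3\delta^2/M$ in relative entropy. Lemma 1 and Pinsker's inequality give

$$\mathbb E[g\psi]\le\min\{4\rho\tau\delta,\ \delta\sqrt{3\rho}\}.$$

For $\delta=\min\{\frac12,\max\{\frac1{16\rho\tau},\frac1{7\sqrt\rho}\}\}$ this is at most $1/4$. The average excess risk is then at least $\delta/8$. ∎

The next lemma contains the amplification effect.

**Lemma 3.** *Let $k\ge20$, and let $n$ be the largest power of two not exceeding $k/5$. For every power of two $N$ with $4\le N\le n$,*

$$\mathcal E(r,\tau)\ge c\min\{1/N,\ \sqrt N/(\rho\tau)\}.$$

*Proof.* In each list choose disjoint groups $X,U,B_1,B_2,B_3$ of $n$ documents. Split $X$ into equal classes $X_1,\dots,X_N$, and $U$ into equal classes $U_1,\dots,U_N$. We proceed in four steps. The first three concern a single list.

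1) *Realize simple objectives with three grades.*

Let $E,F$ be disjoint subsets of the list, and let $O$ be the rest of it. Mix equally the gradings $E>F>O$ and $O>E>F$. Comparisons with $O$ cancel, so by (1) the risk is a constant minus $\sum_{a\in E,b\in F}s_{ab}/(k(k-1))$.

Call a function of $\pi$ *elementary* if it has the form

$$n^{-2}\sum_{a\in G,\,b\in G'}\alpha(a)\alpha'(b)s_{ab}(\pi),$$

where $G,G'$ are different groups and $\alpha,\alpha'$ take values in $\{-1,0,1\}$. Split the sum into four blocks according to the signs, and use $-s_{ab}=s_{ba}$. It follows that for each elementary function there is a mixture of eight queries whose risk is a constant minus $\omega$ times that function. Here

$$\omega=\frac{n^2}{4k(k-1)}\ge\frac1{400}.$$

2) *Encode a bilinear form.*

Let $H$ be an $N\times N$ Hadamard matrix, and fix $g\in\{\pm1\}^N$. Draw $x\in X$, $u\in U$ and $b_l\in B_l$ independently and uniformly. Let $i$ and $j$ be the classes of $x$ and $u$. Write $s(a,b)$ for $s_{ab}(\pi)$, and put $\xi=s(x,b_1)$ and $\zeta=s(u,b_2)$.

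Call the tuple *valid* if the following three conditions hold:

- $b_1,b_2,b_3$ appear in this order;
- $x$ is before $b_1$, or between $b_2$ and $b_3$;
- $u$ is between $b_1$ and $b_2$, or after $b_3$.

Define

$$\begin{aligned}V={}&s(x,b_1)+s(b_2,x)+s(x,b_3)+s(b_1,u)+s(u,b_2)+s(b_3,u)\\&+3s(b_1,b_2)+3s(b_2,b_3)-8,\\ W={}&2s(x,u)-1-\xi+\zeta .\end{aligned}$$

Suppose the $b_l$ are in order. The three terms of $V$ containing $x$ sum to $1$ if $x$ is in a permitted place, and to $-1$ otherwise. The same holds for $u$. If the $b_l$ are out of order, then $V\le6-8$. Hence $V=0$ on valid tuples and $V\le-2$ on all others.

On a valid tuple, $u$ precedes $x$ exactly when $(\xi,\zeta)=(-1,1)$, which gives $W=\xi\zeta$. On any tuple $|W-\xi\zeta|\le4$, because $1+\xi-\zeta+\xi\zeta=\pm2$. Therefore

$$\Gamma_g(\pi):=\sqrt N\,\mathbb E\big[H_{ji}(g_j\xi+W)+2V\big]\le N^{-3/2}\sum_{i,j}H_{ji}(g_j+\zeta_j)\xi_i.\tag{2}$$

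Here $\xi_i$ is the mean of $s$ over $X_i\times B_1$, and $\zeta_j$ is its mean over $U_j\times B_2$. We used the independence of $(x,b_1)$ and $(u,b_2)$.

Every choice of signs $\xi_i,\zeta_j\in\{\pm1\}$ arises from a ranking in which all tuples are valid. For such a ranking, (2) is an equality.

3) *Realize $\Gamma_g$ by a query distribution.*

Let $\alpha$ be uniform on $\{\pm1\}^N$, and put

$$c_N=N^{-1/2}\,\mathbb E\Big|\sum_j\alpha_j\Big|=\sqrt N\binom N{N/2}2^{-N}.$$

We have $c_4=3/4$ and $c_{N+2}/c_N=(N+1)/\sqrt{N(N+2)}>1$. Thus $c_N\ge3/4$.

Put $\alpha'_i=\operatorname{sign}(\sum_jH_{ji}\alpha_j)$. By symmetry, $\mathbb E[\alpha_j\alpha'_i]=c_NH_{ji}/\sqrt N$. Up to an additive constant, $\Gamma_g$ is therefore a nonnegative combination of elementary functions, with the following weights.

- The term $g_j\xi$ contributes one function of weight $N^{-1/2}$ for each $j$. No other function depends on $g_j$.
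- The terms $-\xi$ and $\zeta$ in $W$ each contribute total weight $\sqrt N$.
- The term $2s(x,u)$ contributes $2N/c_N\le8N/3$, by the identity for $\mathbb E[\alpha_j\alpha_i']$.
- The term $2V$ contributes $24\sqrt N$.

The total is at most $27\sqrt N+8N/3\le17N$.

Fix $\delta\le1/(17N)$. Draw each mixture from step 1 with probability $\delta$ times its weight. Give the remaining probability to the query whose grades are all equal. The resulting risk is a constant minus $\omega\delta\,\Gamma_g(\pi)$. Flipping one $g_j$ changes this distribution by at most $\delta/\sqrt N$ in total variation.

4) *Compare accuracy with stability.*

Give the $M$ lists independent uniform vectors $g$. In (2), choose $\zeta_j=g_j$ and then the best signs $\xi_i$. This shows that

$$\mathbb E_g\max_\pi\Gamma_g(\pi)\ge2c_N\ge\tfrac32.$$

For an arbitrary ranking, put $\chi=N^{-1}\sum_jg_j\zeta_j$. Since $H/\sqrt N$ is orthogonal, (2) and the Cauchy–Schwarz inequality give

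$$\Gamma_g(\pi)\le\Big(\frac1N\sum_j(g_j+\zeta_j)^2\Big)^{1/2}\le\sqrt{2+2\chi}\le\sqrt2+\frac\chi{\sqrt2}.$$

Each $\zeta_j$ is an average of entries of $s$. For the output of a $\tau$-stable algorithm, Lemma 1 thus yields

$$\mathbb E[g_j\zeta_j]\le\frac12\cdot4r\tau\cdot\frac\delta{M\sqrt N}\le\frac{4\rho\tau\delta}{\sqrt N}.$$

Take $\delta=\min\{1/(17N),\sqrt N/(100\rho\tau)\}$, so that $\mathbb E\chi\le0.04$. The lists are disjoint and can be optimized simultaneously. The average excess risk is therefore at least

$$\omega\delta\big(\tfrac32-\sqrt2-0.04/\sqrt2\big)\ge\omega\delta/20.\qquad∎$$

*Proof of the lower bounds in Theorem 1.* Lemma 2 handles $\mathcal E_{\rm list}$, the term $\rho^{-1/2}$, and the case $k<20$.

Let $k\ge20$. If $(\rho\tau)^{2/3}<4$, Lemma 3 with $N=4$ gives a constant lower bound. Otherwise let $N$ be the largest power of two not exceeding $\min\{n,(\rho\tau)^{2/3}\}$. Then

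$$\frac1N\ge\frac{\sqrt N}{\rho\tau}\ge c\min\Big\{(\rho\tau)^{-2/3},\frac{\sqrt k}{\rho\tau}\Big\},$$

and Lemma 3 completes the proof. ∎

### 4.3. The Upper Bounds

We begin with a factorization of comparisons. For $T\ge2$ let $J=\lceil\log_2T\rceil$. Place $1,\dots,T$ from left to right at leaves of a complete binary tree of depth $J$. Let $e(t)$ be $J^{-1/2}$ times the indicator vector of the edges on the path from the root to $t$.

Define a matrix $\Theta$ by

$$\langle v,\Theta v'\rangle=\sum(v_{\rm left}v'_{\rm right}-v_{\rm right}v'_{\rm left}).$$

The sum runs over the internal nodes, and the subscripts denote the two edges below a node. Then $\Theta$ is orthogonal and antisymmetric, and $\|e(t)\|=1$. Only the node at which two paths separate contributes to the sum, so

$$\operatorname{sign}(t'-t)=J\langle e(t),\Theta e(t')\rangle.\tag{3}$$

For distributions $\mu,\mu'$ over rankings, put

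$$\|\mu-\mu'\|_Q=\max_q|L(\mu;q)-L(\mu';q)|.$$

A *regularizer of range $D$* is a continuous function $\Psi(\mu)\in[0,D]$ whose second derivative along each segment $(1-t)\mu+t\mu'$ is at least $\|\mu-\mu'\|_Q^2$.

**Lemma 4.** *The pairwise loss has a regularizer of range $D=10\lceil\log_2m\rceil^2m/k$. If $k=m$, it has one of range $1/8$.*

*Proof.* Take $T=m$. Let $G(\pi)$ be the Gram matrix of the $2m$ unit vectors $e(\pi(a))$ and $\Theta e(\pi(a))$. Let $G(\mu)$ be its mean under $\mu$. By (3), the upper right block of $G(\mu)$ is $s(\mu)/J$.

The function $\Psi_0(\mu)=-\ln\det(I+G(\mu)/k)$ takes values in $[-2m/k,0]$. Along a segment, put $B=kI+G$, and let $\Delta$ be the difference of the Gram matrices at the endpoints. Then $\Psi_0''=\|B^{-1/2}\Delta B^{-1/2}\|_F^2$.

Let $\tilde Y$ have $Y_q$ as its upper right block and zeros elsewhere. It involves only $2k$ indices. The corresponding principal submatrix of $B$ has operator norm at most $3k$, so

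$$\|B^{1/2}\tilde YB^{1/2}\|_F^2\le9k^2\|Y_q\|_F^2\le18.$$

By (1) and the Cauchy–Schwarz inequality,

$$|L(\mu;q)-L(\mu';q)|^2=\tfrac14J^2\langle\tilde Y,\Delta\rangle^2\le5J^2\Psi_0''.$$

Take $\Psi=5J^2(\Psi_0+2m/k)$. If $k=m$, take instead $\Psi=\|s(\mu)\|_F^2/(8k(k-1))$ and apply Cauchy–Schwarz directly to (1). ∎

Suppose each ranking $\pi$ assigns to each document a *slot* $t_\pi(a)\in\{1,\dots,T\}$. A *sketch* of $\pi$ keeps each document independently with probability $p$, and lists the kept documents with their slots. The next lemma shows that a short sketch can be made stable at a small cost.

**Lemma 5.** *Suppose a loss has a regularizer of range $D$.*

*(a) $\mathbb E\max_\pi(R(\pi)-\hat R(\pi))\le\sqrt{8D/r}$.*

*(b) Some $\tau$-list-stable algorithm has empirical risk at most $\min\hat R+D/(r\tau)$.*

*(c) Let $I=pm\ln T$. Some algorithm has empirical risk at most $\min\hat R+\sqrt{DI}/(r\tau)$, and deleting a query changes the law of the sketch of its output by at most $\tau/2$ in total variation.*

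*Proof.* (a) For a linear function $w$ of $\mu$, let $\Psi^*(w)=\max_\mu\{w(\mu)-\lambda\Psi(\mu)\}$, attained at $\mu_w$. The function $w_q=R-L(\cdot;q)$ is $2$-Lipschitz in $\|\cdot\|_Q$. Strong convexity gives

$$\Psi^*(w+w_q)\le\Psi^*(w)+w_q(\mu_w)+2/\lambda.$$

Add the training queries one at a time. The middle term has conditional mean zero, and $\Psi^*(0)\le0$. Hence

$$\mathbb E\max_\mu\sum_{q\in S}w_q(\mu)\le\lambda D+2r/\lambda.$$

Take $\lambda=\sqrt{2r/D}$.

(b), (c) Let $\mu^{\rm sk}$ be the law of the sketch of $\pi\sim\mu$. Let $\nu$ be the law of a sketch whose slots are independent and uniform. By convexity, $0\le\mathrm{KL}(\mu^{\rm sk}\|\nu)\le I$. The algorithm draws its output from a minimizer of

$$\sum_{q\in S}L(\mu;q)+\lambda_1\Psi(\mu)+\lambda_2\,\mathrm{KL}(\mu^{\rm sk}\|\nu).$$

Its empirical risk exceeds the minimum by at most $(\lambda_1D+\lambda_2I)/r$.

Let $\mu$ and $\mu'$ be the minimizers before and after deleting $q_0$. Put $u=\|\mu-\mu'\|_Q$ and $v=\|\mu^{\rm sk}-\mu'^{\rm sk}\|_1$. Relative entropy is $1$-strongly convex in $\ell_1$. So each of the two objectives increases by at least $(\lambda_1u^2+\lambda_2v^2)/2$ on moving from its own minimizer to the other one. Adding these inequalities gives

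$$\lambda_1u^2+\lambda_2v^2\le L(\mu';q_0)-L(\mu;q_0)\le u.$$

Thus $u\le1/\lambda_1$ and $\lambda_2v^2\le1/(4\lambda_1)$.

For (b), take $\lambda_1=1/\tau$ and $\lambda_2=0$. For (c), take $\lambda_1=\sqrt{I/D}/(2\tau)$ and $\lambda_2=\sqrt{D/I}/(2\tau)$, which gives $v\le\tau$. ∎

The ranking drawn in (c) need not be $\tau$-stable. We will discard it and build a new ranking from its sketch.

A *placement* $x$ gives each document $a$ a distribution $x_a$ over the slots. It defines a random ranking: draw the slots independently, sort by slot, and break ties uniformly. Let $L(x;q)$ be the loss of this ranking. Let $x^\pi$ be the placement concentrated on the slots $t_\pi(a)$.

**Definition 3.** *A loss is $(\beta,\gamma)$-smooth if, for each query $q$, there are Euclidean vectors $z_{q,a,t}$ of norm at most $1$ and a twice continuously differentiable function $\Phi_q$ with the following properties. On the unit ball, the gradient of $\Phi_q$ has norm at most $2\beta$, and its Hessian has operator norm at most $2\beta$. Moreover, with*

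$$Z_q(x)=\frac1k\sum_{a\in A_q}\sum_tx_{a,t}z_{q,a,t},$$

*all placements $x$ and rankings $\pi$ satisfy*

$$L(x;q)\le\Phi_q(Z_q(x))+\gamma,\qquad \Phi_q(Z_q(x^\pi))\le L(\pi;q)+\gamma.$$

**Lemma 6.** *Let the loss be $(\beta,\gamma)$-smooth. Let $1/k\le\kappa\le1$ and $p=1/(\kappa k)$. There is a map from a training set and a sketch to a placement $x$ with the following properties.*

*(a) For fixed $S$ and $\pi$, and a random sketch of $\pi$,*

$$\mathbb E\hat R(x)\le\hat R(\pi)+2\beta\kappa(1+\ln T)+2\gamma.$$

*(b) For every fixed sketch, deleting a query changes each $x_a$ by at most $63/(\kappa^{3/2}\rho)$ in $\ell_1$.*

*Proof.* Sum the vectors $z_{q,a,t_\pi(a)}$ over the kept documents of $A_q$, divide by $pk$, and project onto the unit ball. Call the result $\theta_q$. It depends only on $q$ and the sketch. Put

$$f_q(Z)=\Phi_q(Z)+2\beta\|Z-\theta_q\|^2.$$

On the unit ball, $\|\nabla f_q\|\le10\beta$, and the eigenvalues of $\nabla^2f_q$ lie in $[2\beta,6\beta]$.

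Let $\eta=\beta\kappa$, and let $n_a(S)$ be $\rho$ plus the number of queries of $S$ that contain $a$. Define $x$ as the unique minimizer of

$$F_S(x)=\sum_{q\in S}f_q(Z_q(x))+\frac\eta k\sum_an_a(S)\sum_tx_{a,t}\ln x_{a,t}.$$

We prove the claims in three steps.

1) *Bound the empirical risk.*

Before projection, $\theta_q$ is an unbiased estimate of $Z_q(x^\pi)$ with mean squared error at most $1/(pk)=\kappa$. Projection does not increase this error.

Since $\sum_an_a(S)=2rk$, the last term of $F_S$ lies in $[-2\eta r\ln T,0]$. The inequality $F_S(x)\le F_S(x^\pi)$ and Definition 3 now give (a).

2) *Bound the total change of the list averages.*

The entropy term makes all entries of $x$ positive. The first-order conditions are

$$x_{a,t}\propto\exp\Big(-\frac{h^S_{a,t}(x)}{\eta\,n_a(S)}\Big),\qquad h^S_{a,t}(x)=\sum_{q\in S:\,a\in A_q}\langle\nabla f_q(Z_q(x)),z_{q,a,t}\rangle.\tag{4}$$

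In particular, $\eta\ln x_{a,t}$ is within $10\beta$ of a number that does not depend on $t$.

Delete $q_0$ to obtain $S'$, with minimizer $x'$. Consider the block belonging to document $a$ in the gradient of $F_S-F_{S'}$ at $x$. Up to a constant vector, it equals $v_a/k$, where $\|v_a\|_\infty\le20\beta$ for $a\in A_{q_0}$ and $v_a=0$ otherwise. Indeed, $f_{q_0}$ and the change in the entropy weight each contribute at most $10\beta$.

Write $\Delta=x-x'$, $\delta_a=\|\Delta_a\|_1$ and $n_a=n_a(S')\ge\rho$. The two first-order conditions imply

$$\langle\nabla F_{S'}(x)-\nabla F_{S'}(x'),\Delta\rangle=-\frac1k\sum_a\langle v_a,\Delta_a\rangle.$$

Strong convexity then gives

$$2\beta\sum_{q\in S'}\|Z_q(\Delta)\|^2\le\frac1k\sum_{a\in A_{q_0}}(20\beta\delta_a-\eta\rho\,\delta_a^2)\le\frac{100\beta^2}{\eta\rho}.$$

That is,

$$\sum_{q\in S'}\|Z_q(\Delta)\|^2\le\frac{50}{\kappa\rho}.\tag{5}$$

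3) *Bound the change at a single document.*

At most $n_a$ queries of $S'$ contain $a$. The Hessian bound, Cauchy–Schwarz and (5) give

$$\|h_a^{S'}(x)-h_a^{S'}(x')\|_\infty\le6\beta\sqrt{50n_a/(\kappa\rho)}.$$

By step 2, $x_a$ is proportional to $\exp(-(h^{S'}_a(x)+v_a)/(\eta n_a))$. By (4), $x'_a$ is proportional to $\exp(-h^{S'}_a(x')/(\eta n_a))$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence

$$\delta_a\le\frac{20}{\kappa n_a}+\frac{6\sqrt{50}}{\kappa^{3/2}\sqrt{n_a\rho}}\le\frac{63}{\kappa^{3/2}\rho}.\qquad∎$$

We can now assemble two algorithms. For later use, suppose that an associate consists of $d$ documents, and that its loss lies in $[0,1]$ and depends on the ranking only through their relative order. The pairwise case is $d=2$.

*The one-stage algorithm* is that of Lemma 5(c) with $p=1$, $T=m$ and $t_\pi=\pi$. The sketch is then the whole ranking, so the algorithm is $\tau$-stable. By Lemma 5(a), its excess risk is at most

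$$\sqrt{8D/r}+\frac{\sqrt{Dm\ln m}}{r\tau}.\tag{6}$$

*The two-stage algorithm* uses $\kappa=(63d/(\rho\tau))^{2/3}$, and applies when $1/k\le\kappa\le1$. It draws a ranking by Lemma 5(c) with $p=1/(\kappa k)$, passes its sketch to Lemma 6, and outputs the random ranking of the resulting placement.

Deleting a query changes the law of the sketch by at most $\tau/2$. For a fixed sketch, it changes the joint law of any $d$ slots by at most $\frac d2\cdot63/(\kappa^{3/2}\rho)=\tau/2$. The algorithm is therefore $\tau$-stable. Since $1/(\sqrt\kappa\,\rho\tau)\le\kappa$, its excess risk is at most

$$\sqrt{8D/r}+\kappa\sqrt{(Dk/m)\ln T}+2\beta\kappa(1+\ln T)+2\gamma.\tag{7}$$

*Proof of the upper bounds in Theorem 1.* A constant algorithm has excess risk at most $1$. Lemmas 4 and 5(a,b) give the bound for $\mathcal E_{\rm list}$. Lemma 4 and (6) give

$$\mathcal E\le C\log^{3/2}(2m)\big(\rho^{-1/2}+\sqrt k/(\rho\tau)\big).$$

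It remains to obtain the term $(\rho\tau)^{-2/3}$, which is of order $\kappa$. If $\kappa>1$, the constant algorithm suffices. If $\kappa<1/k$, then $\sqrt k/(\rho\tau)\le\kappa$, and the last display suffices.

In the remaining case take $T=m$ and $t_\pi=\pi$. Let $t_q(a)$ be one plus the number of documents of $A_q$ graded strictly above $a$. Set $z_{q,a,t}=e(t_q(a))\otimes e(t)$. By (1), (3) and the independence of the slots,

$$L(x;q)=c(q)-\frac{J^2k}{2(k-1)}\big\langle Z_q(x),(\Theta\otimes\Theta)Z_q(x)\big\rangle.$$

The terms with $a=b$ vanish because $\Theta$ is antisymmetric. The matrix $\Theta\otimes\Theta$ is symmetric and orthogonal, so the loss is $(J^2,0)$-smooth. By Lemma 4, the bound (7) is at most $C\log^3(2m)(\rho^{-1/2}+\kappa)$. ∎

## 5. Case Study

### 5.1. Listwise Losses on a Shared List

Let $k=m$, and let an associate be an ordered tuple of $d$ distinct documents, where $2\le d\le k$. Call a loss *order-based* if it is a fixed function, with values in $[0,1]$, of the relative order of the tuple and the comparisons among its grades. The query-level loss is the average over all such tuples.

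The next theorem shows that larger associates do not worsen the exponent. It also replaces $\log m$ by $\log r$.

**Theorem 2.** *Let $k=m$, $r\ge2$ and $0<\tau\le1$. For every order-based loss on $d$ documents,*

$$\mathcal E(r,\tau)\le C_d\,(\log 2r)^{2d^2}\,\varphi(r,\tau),$$

*where $C_d$ depends only on $d$.*

*Proof.* We verify the two conditions used in Section 4.3 and then apply the algorithms.

1) *Construct a regularizer.*

For each tuple, sum the squared probabilities under $\mu$ of its $d!$ relative orders. Let $\Psi(\mu)$ be $d!/2$ times the average of this sum over tuples. By Cauchy–Schwarz, $\Psi$ is a regularizer of range $d!/2$.

2) *Show that the loss is smooth.*

Take $T=r$ and $t_\pi(a)=1+\lfloor T(\pi(a)-1)/k\rfloor$. Coarsen the grades to levels $t_q(a)=1+\lfloor TN_q(a)/k\rfloor$, where $N_q(a)$ counts the documents graded strictly above $a$.

Each document shares its level with fewer than $k/T$ documents of higher grade. Coarsening therefore creates ties in at most a fraction $4/T$ of the pairs. The same holds when positions are replaced by slots.

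Given the levels and slots of a tuple, its expected coarsened loss is a function of $d(d-1)$ signs. These signs compare each two levels and each two slots. By interpolation on $\{-1,0,1\}$, this function is a polynomial of degree at most two in each sign, with coefficients bounded in terms of $d$.

Define the unit vectors

$$z_{q,a,t}=\frac1{2d-1}\bigoplus_{0\le i,j\le2d-2}e(t_q(a))^{\otimes i}\otimes e(t)^{\otimes j}.$$

By (3), each monomial is a multiple of a contraction of $d$ tensors, one from the vector of each document. The contraction follows the edges of a loopless multigraph, with $\Theta$ on every edge. The multiple is at most $C_dJ^{2d(d-1)}$ in absolute value.

Such a contraction is bounded by the product of the Euclidean norms of its arguments. To see this, merge two tensors at a time along all their common edges and apply Cauchy–Schwarz. The polynomial is thus a $d$-linear form $\Lambda$ in the vectors $z$, of norm at most $C_dJ^{2d(d-1)}$.

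Put $\Phi_q(Z)=\Lambda(Z,\dots,Z)$. Then $\Phi_q(Z_q(x))$ is an average over all $k^d$ tuples of numbers in $[0,1]$. For a tuple of distinct documents, the number is its expected coarsened loss. Tuples with repetitions form a fraction at most $d^2/k$. Hence the loss is $(\beta,\gamma)$-smooth with

$$\beta=C_dJ^{2d(d-1)},\qquad\gamma=4d^2/r+d^2/k.$$

3) *Apply the algorithms.*

Here $\rho=r$. If $k\le r$, then (6) gives the term $\sqrt k/(r\tau)$ with the stated logarithmic factor. If $k>r$, this term is larger than $(r\tau)^{-2/3}$ and is not needed.

For the term $(r\tau)^{-2/3}$ there are three cases. If $\kappa>1$, use the constant algorithm. If $\kappa<1/k$, then $k\le r$ and $\sqrt k/(r\tau)\le\kappa$, so (6) suffices. Otherwise use (7), noting that $\gamma\le4d^2/r+d^2\kappa$. ∎

**Remark 1.** The pairwise error of the first two documents of a tuple is an order-based loss. With at least three grades, Theorem 1 therefore shows that Theorem 2 is optimal up to logarithmic factors for this family of losses, for every $d$.

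For the pairwise loss with $k=m\ge r^{2/5}$, the two theorems give $\inf_\tau\{\tau+\mathcal E\}=r^{-2/5}$ up to powers of $\log r$. By Lemmas 4 and 5(a), empirical risk minimization has excess risk at most $r^{-1/2}$ on the same problem.

### 5.2. Binary Relevance

On a shared list, the third grade in Theorem 1 is necessary.

**Theorem 3.** *For the pairwise loss with $k=m$ and grades in $\{0,1\}$, we have $\mathcal E(r,\tau)\le r^{-1/2}+1/(r\tau)$.*

*Proof.* Let $\bar y_a=\frac1r\sum_{q\in S}y_a$ and $w=1/(r\tau)$. Add independent uniform noise on $[0,w]$ to each $\bar y_a$, and sort in decreasing order.

A deletion changes $\bar y_a-\bar y_b$ by at most $1/r$. The difference of two noise variables has density at most $1/w$. Hence the algorithm is $\tau$-stable.

For binary grades, the empirical losses of the two orientations of a pair differ by $|\bar y_a-\bar y_b|$. The algorithm can choose the worse orientation only when this difference is at most $w$. Lemmas 4 and 5(a) complete the proof. ∎

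### 5.3. IRSVM

Consider IRSVM (Cao et al., 2006) with one free score per document. In our normalization it minimizes

$$\sum_{q\in S}\binom k2^{-1}\sum_{a,b\in A_q:\,y_a>y_b}(1-f_a+f_b)_++\frac\lambda2\|f\|_2^2.$$

The analysis of Lan et al. (2008) gives a coefficient of order $1/\lambda$. The standard maximum principle improves it by a factor of order $k$.

**Theorem 4.** *This algorithm has query-level stability $4/(k\lambda)$ for the hinge loss. With $\lambda=4/(k\tau)$, its empirical query-level hinge risk exceeds that of any $f\in[-1,1]^m$ by at most $2/(\rho\tau)$.*

*Proof.* Let $f$ and $f'$ be the solutions before and after a deletion. Let $E$ be the set of documents at which $f-f'$ attains its maximum $\delta$. Subtract the two subgradient conditions and sum over $E$.

Among the remaining queries, pairs inside $E$ cancel. Pairs with exactly one end in $E$ contribute nonnegatively, because subgradients of the hinge are monotone. The deleted query contributes at most $2/k$ in absolute value per document. Hence $\lambda\delta|E|\le2|E|/k$.

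The same argument applies to $f'-f$. Thus $\|f-f'\|_\infty\le2/(k\lambda)$, and the hinge loss of any pair changes by at most $4/(k\lambda)$. Comparing objective values with any point of $[-1,1]^m$ gives the error $\lambda m/(2r)=2/(\rho\tau)$. ∎

## 6. Discussion

**Where the exponent comes from.** Take $k=m$ large, and let $\varepsilon$ be the target error.

In the lower bound, coupling $N$ classes of documents with strength $\varepsilon$ uses query probability of order $N\varepsilon$. So $N$ can be as large as $1/\varepsilon$. Each hidden sign then has probability only about $\varepsilon/\sqrt N=\varepsilon^{3/2}$, yet it must affect the order of particular pairs.

In the upper bound, a sketch of about $1/\varepsilon$ documents suffices, because its sampling error enters quadratically. Stabilizing that sketch requires $r\tau\approx\sqrt{1/\varepsilon}/\varepsilon=\varepsilon^{-3/2}$.

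**Rank aggregation.** Breaking ties in the grades uniformly at random changes the risk by a constant independent of the ranking. The lower bounds therefore also hold when every query supplies a strict order. For $k=m$ this is Kemeny aggregation, and $\tau$ is the largest influence of one voter on one comparison.

**Privacy.** Suppose that each single comparison made by an algorithm is $(\varepsilon_0,\delta_0)$-differentially private under deletion of a query. The algorithm is then stable with $\tau=e^{\varepsilon_0}-1+\delta_0$, so the lower bound of Theorem 1 applies to it.

## 7. Conclusions

We have determined, up to logarithmic factors, the accuracy attainable under query-level stability for pairwise ranking of a finite collection with at least three grades. On long lists, stability at every pair costs a polynomial factor that stability of the whole list does not. A two-stage algorithm attains the optimal trade-off and improves polynomially on the guarantee of subsampling.

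Several questions remain. (1) Our first stage optimizes over distributions on all rankings, and we do not know which trade-offs are attainable in polynomial time. (2) The logarithmic factors may be removable. (3) MAP and NDCG are not averages of order-based losses on a fixed number of documents, so our theorems do not determine their trade-offs.
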